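# A Short Proof of the Sample Complexity of KL-Robust Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A central difficulty in distributionally robust reinforcement learning is that an error in the learned model displaces the whole uncertainty set. Ramesh, Sessa, Hu, Krause and Bogunovic bounded the number of simulator queries that suffice to learn a near-optimal robust policy with continuous states, Gaussian transition noise and Kullback–Leibler (KL) uncertainty. We give a short, self-contained proof of their theorem. The main observation is that a distribution in the KL ball around one Gaussian can be moved into the ball around a nearby Gaussian by mixing it with the new center. The proof needs no duality, no robust Bellman equation and no covering of value functions. It also gives a stronger bound, which is polynomial in the effective horizon and independent of the uncertainty radius.

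## 1 Introduction

Policies for physical systems are often trained on a simulator whose queries are expensive and whose dynamics only approximate those met at deployment. Distributionally robust reinforcement learning (RL) guards against this discrepancy by maximizing the worst-case return over a ball of models around the simulator.

Ramesh et al. [1] study this problem for continuous state spaces and non-linear dynamics. They learn the simulator by Maximum Variance Reduction (MVR) and then solve the robust problem centered at the learned model. Their main theorem bounds the number of queries after which the resulting policy is near-optimal under KL uncertainty. The obstacle is that the adversaries in the true and learned problems choose from different sets.

In this work, we compare these two sets directly. Every model available to one adversary can be imitated by the other, up to a small error in total variation. The comparison of two robust problems then reduces to the comparison of two ordinary Markov chains.

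### 1.1 Related Work

Robust Markov decision processes with rectangular uncertainty were developed by Iyengar [2] and by Nilim and El Ghaoui [3]. For finite state spaces, KL sample complexity bounds appear in [4, 5]. Wang et al. [6] give recent upper and lower bounds, which involve the smallest positive transition probability.

The closest work is [1], which contains the only earlier proof of the theorem that we know of. Following [4, 5], it passes to the dual problem of Hu and Hong [7]. It treats vanishing and positive optimal multipliers separately, localizes the multiplier of the learned problem, and covers the class of value functions. The recent continuous-state analysis of Cheng et al. [8] also uses the dual, and assumes that the multiplier is bounded away from zero. In contrast, our argument has no multiplier to control.

The tools we combine are classical. Equation (11) below is the Pythagorean identity for exponential families [9], specialized to Gaussian means. Restoring feasibility by mixing with a strictly feasible point is the idea behind Robinson's error bound [10]. Tsang and Shehadeh [11] use an error-bound argument for ambiguity balls with moving centers. They require a symmetric distance that satisfies the triangle inequality, which excludes KL. Relaxed triangle inequalities for KL among three Gaussians are proved in [12, 13], whereas here one of the three distributions is arbitrary. Our comparison of Markov chains is the simulation lemma of Kearns and Singh [14].

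Finally, MVR and its confidence bounds were analyzed for bandits by Vakili et al. [15], using the information gain of Srinivas et al. [16]. Appendix A is their argument in operator notation. We handle multiple outputs by selecting one coordinate per round, which replaces the variance-sum lemma that [1] takes from [17].

### 1.2 Main Contributions

After recalling the setting in Section 2 and the algorithm in Section 3, we prove a strengthening of [1, Theorem 1] in Section 4. One mixing lemma and the ordinary simulation lemma replace the duality theorem and the seven lemmas of [1, Appendix B]. We also prove the required regression bound, so no result of [1] is used. As a by-product, the same approach improves the rate of [1] for $\chi^2$ uncertainty from $\epsilon^{-4}$ to $\epsilon^{-2}$.

## 2 Problem Setting

We consider a Markov decision process with states $\mathcal S\subset\mathbb R^d$, actions $\mathcal A$, a measurable reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a discount factor $\gamma\in(0,1)$. The value of a policy $\pi$ under a transition kernel $P$ is
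$$V_{\pi,P}(s)=\mathbb E_{P,\pi}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big].$$
Write $\mathcal X=\mathcal S\times\mathcal A$ and $G_m=\mathcal N(m,\sigma^2I_d)$, where $\sigma>0$. A query $x\in\mathcal X$ to the simulator returns an independent draw from $P_f(x):=G_{f(x)}$, where $f$ is unknown.

Transition laws are distributions on $\mathbb R^d$, as in the computations of [1]. If a draw falls outside $\mathcal S$, the next state is obtained from it by any fixed measurable map, such as clipping, that is common to all models. The simulator reports the original draw.

**Regularity assumptions:** The set $\mathcal X\subset\mathbb R^p$ is compact, and $k\le1$ is a nonzero continuous positive definite kernel on $\overline{\mathcal X}=\mathcal X\times[d]$. Let $\mathcal H$ be its reproducing kernel Hilbert space. We identify $h\in\mathcal H$ with the vector-valued map $h(x)=(h(x,l))_{l\in[d]}$, and we assume $\|f\|_k\le B$. We also keep the discretization assumption of [1, 15], on which their confidence parameter $\beta_N$ is based.

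**Assumption 1.** There is a constant $C$ with the following property. For all $n\ge1$ and $b\ge B$, there are a grid $\mathcal D\subset\mathcal X$ with $|\mathcal D|\le Cb^pn^{p/2}$ and a map $x\mapsto[x]\in\mathcal D$ such that $|h(x,l)-h([x],l)|\le n^{-1/2}$ for all $(x,l)$ and all $\|h\|_k\le b$.

This is [1, Assumption 1] in the form used there, where one fixed grid serves both $f$ and its random estimate. It holds whenever $x\mapsto k((x,l),\cdot)$ is Lipschitz into $\mathcal H$ for each $l$.

**Robust Markov decision process:** For $\rho>0$ and continuous $g:\mathcal X\to\mathbb R^d$, the uncertainty set and the robust value are
$$\mathcal P^g=\{P:\ \mathrm{KL}(P(x)\|G_{g(x)})\le\rho\ \text{ for all }x\in\mathcal X\},\qquad V^{\mathrm R}_{\pi,g}(s)=\inf_{P\in\mathcal P^g}V_{\pi,P}(s).\tag{1}$$
A robust optimal policy for $g$ maximizes $V^{\mathrm R}_{\pi,g}(s)$ at every $s$.

We write $\mathrm{TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$ and use three textbook facts [18]. KL is convex in its first argument. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Applying the same Markov kernel to two distributions does not increase their TV or $\chi^2$ divergence.

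## 3 Sampling Algorithm

This section recalls the estimator of [1] and states its accuracy.

**Multi-output Gaussian process:** Fix $\lambda>0$. For a finite list $Z$ of points of $\overline{\mathcal X}$, let $K_Z$ be its kernel matrix and let $k_Z(z)=(k(z,z'))_{z'\in Z}$. Given observations $y$ at $Z$, the posterior mean and variance are
$$\mu_Z(z)=k_Z(z)^\top(K_Z+\lambda I)^{-1}y,\qquad \sigma_Z^2(z)=k(z,z)-k_Z(z)^\top(K_Z+\lambda I)^{-1}k_Z(z).\tag{2}$$
Queries $x_1,\dots,x_n$ give scalar observations at the $nd$ points $Z_n=((x_i,l))_{i\le n,\,l\le d}$. We write $\mu_n,\sigma_n$ for the corresponding posterior, and $\sigma_n(x)=(\sigma_n(x,l))_{l\in[d]}$.

**Maximum variance reduction:** The algorithm queries the simulator where the posterior is least certain.

> **Algorithm 1 (MVR).** Start from any $x_1\in\mathcal X$. For $i=1,\dots,N$, query $x_i$, update the posterior by (2), and choose $x_{i+1}\in\arg\max_x\|\sigma_i(x)\|_2$, breaking ties by a fixed rule. Return $\hat f_N=\mu_N$.

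Its accuracy is expressed through the maximum information gain
$$\Gamma_n=\max_{|Z|=n}\tfrac12\log\det(I+\lambda^{-1}K_Z)$$
and the confidence parameter $\beta_N(\delta)$, defined by
$$\beta(\delta)=B+\sigma\sqrt{\tfrac2\lambda\log\tfrac2\delta},\qquad b_N=B+\sqrt{Nd}\,\beta\Big(\frac{2\delta}{3Nd}\Big),\qquad \beta_N(\delta)=\beta\Big(\frac{\delta}{3dCb_N^pN^{p/2}}\Big).\tag{3}$$
This is the parameter of [1], written out for $d$ outputs and without an additive $2B$ that we do not need. The factor $\sigma/\sqrt\lambda$ appears there as $\sigma/\lambda$, following [15], where the regularizer is called $\lambda^2$. Note that $\beta_N^2(\delta)$ grows logarithmically in $N$.

**Lemma 1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\sup_{x\in\mathcal X}\|\hat f_N(x)-f(x)\|_2\le\sqrt{\frac dN}\Big(1+\beta_N(\delta)\sqrt{2(1+\lambda)\Gamma_N}\Big).$$

The proof is in Appendix A. We next turn this model error into a guarantee for the robust policy.

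## 4 Sample Complexity

**Theorem 1** (Sample complexity under KL uncertainty). *In the setting of Section 2, let $\pi^*$ and $\hat\pi_N$ be robust optimal policies for $f$ and for the MVR estimate $\hat f_N$, respectively. Let $\rho,\epsilon>0$ and $\delta\in(0,1)$. If*
$$N\ \ge\ \frac{4\gamma^2d\,\big(1+\beta_N(\delta)\sqrt{2(1+\lambda)\Gamma_N}\big)^2}{\sigma^2(1-\gamma)^4\epsilon^2}\ =\ \mathcal O\Big(\frac{\gamma^2\beta_N^2(\delta)\,d\,\Gamma_N}{(1-\gamma)^4\epsilon^2}\Big),\tag{4}$$
*then $\sup_s|V^{\mathrm R}_{\hat\pi_N,f}(s)-V^{\mathrm R}_{\pi^*,f}(s)|\le\epsilon$ with probability at least $1-\delta$.*

As in [1], the $\mathcal O$ notation treats $\sigma$ and $\lambda$ as constants and absorbs the discretization error, which is the summand $1$ in (4). The latter is possible because $\beta_N^2(\delta)\Gamma_N\ge\sigma^2\Gamma_1/\lambda>0$.

For comparison, the sample size in [1, Theorem 1] is
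$$\mathcal O\Big(e^{\frac{2-\gamma}{(1-\gamma)\alpha_{\rm kl}}}\,\frac{\gamma^2\beta_N^2(\delta)\,d^2\,\Gamma_{Nd}}{(1-\gamma)^4\rho^2\epsilon^2}\Big),\qquad 0<\alpha_{\rm kl}<\frac1{2(1-\gamma)\rho},\tag{5}$$
where $\alpha_{\rm kl}$ depends on the problem. Throughout this range, the exponential factor is at least $e^{2\rho}\ge\rho^2$. Moreover, $d\,\Gamma_N\le d^2\Gamma_{Nd}$. Hence Theorem 1 implies (5) for every radius and every admissible $\alpha_{\rm kl}$.

We prove Theorem 1 in three steps.

**Step (i):** We first compare two ordinary models. Suppose that $\mathrm{TV}(P(x),P'(x))\le\eta$ for all $x$, and run one policy from one initial state under both kernels. Applying a common kernel does not increase total variation, and replacing $P$ by $P'$ in one transition adds at most $\eta$. By induction, the two laws of $(s_t,a_t)$ are within $t\eta$. Since $0\le r\le1$,
$$|V_{\pi,P}(s)-V_{\pi,P'}(s)|\le\sum_{t\ge0}\gamma^t\,t\eta=\frac{\gamma\eta}{(1-\gamma)^2}.\tag{6}$$

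**Step (ii):** We next move between two KL balls. Shifting the Gaussian center changes $\sqrt{\mathrm{KL}}$ only slightly, and mixing in a little of the new center removes the excess. Appendix B contains the short calculation.

**Lemma 2** (Mixing with the new center). *Let $\|m-m'\|_2\le\sigma\eta$, and set $R=\sqrt\rho+\eta/\sqrt2$ and $\theta=\rho/R^2$. If $\mathrm{KL}(\nu\|G_m)\le\rho$, then $\nu'=\theta\nu+(1-\theta)G_{m'}$ satisfies*
$$\mathrm{KL}(\nu'\|G_{m'})\le\rho\qquad\text{and}\qquad\mathrm{TV}(\nu,\nu')\le\eta.$$

**Step (iii):** Set $\eta=(1-\gamma)^2\epsilon/(2\gamma)$. By Lemma 1 and (4), with probability at least $1-\delta$ we have $\|\hat f_N(x)-f(x)\|_2\le\sigma\eta$ for all $x$. We work on this event.

For any $P\in\mathcal P^f$, Lemma 2 shows that the kernel $P'=\theta P+(1-\theta)P_{\hat f_N}$ belongs to $\mathcal P^{\hat f_N}$ and is within $\eta$ of $P$ at every $x$. By (6), for every policy and at every state,
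$$V^{\mathrm R}_{\pi,\hat f_N}\le V_{\pi,P'}\le V_{\pi,P}+\epsilon/2.$$
Taking the infimum over $P$, and then exchanging the roles of $f$ and $\hat f_N$, gives
$$|V^{\mathrm R}_{\pi,\hat f_N}-V^{\mathrm R}_{\pi,f}|\le\epsilon/2\qquad\text{for all }\pi.\tag{7}$$
By (7) and the optimality of the two policies,
$$V^{\mathrm R}_{\hat\pi_N,f}\le V^{\mathrm R}_{\pi^*,f}\le V^{\mathrm R}_{\pi^*,\hat f_N}+\frac\epsilon2\le V^{\mathrm R}_{\hat\pi_N,\hat f_N}+\frac\epsilon2\le V^{\mathrm R}_{\hat\pi_N,f}+\epsilon.\qquad\blacksquare$$

**Other uncertainty sets:** The divergence in (1) entered only through Lemma 2. Appendix C gives analogues of that lemma for $\chi^2(\nu\|G)=\int(d\nu/dG-1)^2\,dG$ and for TV, with the following consequences.

**Proposition 1** ($\chi^2$ uncertainty). *Theorem 1 holds with $\chi^2$ in place of KL, provided the right-hand side of (4) is multiplied by $1+\rho$.*

**Proposition 2** (TV uncertainty). *Theorem 1 holds with TV in place of KL.*

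Proposition 1 replaces the dependence $(1-\gamma)^{-8}\epsilon^{-4}$ of [1, Proposition 1] by $(1-\gamma)^{-4}\epsilon^{-2}$. Improving that rate was left open in [1]. Proposition 2 removes the factor $(2+\rho)^2/\rho^2$ from [1, Proposition 2].

## 5 Conclusions

We gave a direct proof of the sample complexity theorem of Ramesh et al. KL balls around nearby Gaussians are close in total variation, uniformly in the radius, so the ordinary simulation lemma controls the robust values. Inequality (7) uses only the uniform error of the learned dynamics and therefore applies to any estimator. A natural next question is which non-Gaussian noise models admit an analogue of Lemma 2.

## A Guarantees for Maximum Variance Reduction

This appendix proves Lemma 1.

### A.1 Gaussian Process Model

Let $\phi_z=k(z,\cdot)$. For a list $Z$, let $\Phi:\mathcal H\to\mathbb R^{|Z|}$ be evaluation at $Z$, and put $A=\lambda I+\Phi^*\Phi$. Since $K_Z=\Phi\Phi^*$ and $A\Phi^*=\Phi^*(K_Z+\lambda I)$, the formulas (2) become
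$$\mu_Z=A^{-1}\Phi^*y,\qquad\sigma_Z^2(z)=\lambda\langle\phi_z,A^{-1}\phi_z\rangle.\tag{8}$$
Adding points to $Z$ increases $A$, so it cannot increase any posterior variance.

### A.2 Confidence Bounds

Take $Z=Z_N$. The variances do not depend on the observations, so $Z$ is deterministic and $y=\Phi f+\omega$ with $\omega\sim\mathcal N(0,\sigma^2I_{Nd})$. By (8), the error $h=\hat f_N-f$ equals $A^{-1}(\Phi^*\omega-\lambda f)$. For any $\phi\in\mathcal H$, with $u=A^{-1}\phi$, we therefore have
$$\langle h,\phi\rangle=\langle\omega,\Phi u\rangle-\langle f,\lambda u\rangle,\qquad\lambda\|\Phi u\|_2^2+\|\lambda u\|_k^2=\lambda\langle\phi,A^{-1}\phi\rangle.\tag{9}$$
We use (9) twice, together with the tail bound $\Pr(|\xi|>t)\le2e^{-t^2/2}$ for a standard normal $\xi$.

First let $\phi$ range over unit vectors. Then $\lambda\langle\phi,A^{-1}\phi\rangle\le1$, so $\|h\|_k\le B+\|\omega\|_2/\sqrt\lambda$. A union bound over the $Nd$ coordinates of $\omega$ gives $\|h\|_k\le b_N$, except with probability at most $2\delta/3$.

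Next take $\phi=\phi_z$. Then $h(z)$ is a centered Gaussian with standard deviation at most $\sigma\,\sigma_N(z)/\sqrt\lambda$, plus a constant of absolute value at most $B\sigma_N(z)$. Let $\mathcal D$ be the grid of Assumption 1 for $n=N$ and $b=b_N$. By (3) and a union bound, $|h(z)|\le\beta_N(\delta)\sigma_N(z)$ for all $z\in\mathcal D\times[d]$, except with probability at most $\delta/3$.

When both conclusions hold, every $x\in\mathcal X$ satisfies
$$\|h(x)\|_2\le\|h(x)-h([x])\|_2+\|h([x])\|_2\le\sqrt{d/N}+\beta_N(\delta)\max_{x'}\|\sigma_N(x')\|_2.\tag{10}$$

### A.3 Decay of the Variance

Let $v=d^{-1}\max_x\|\sigma_N(x)\|_2^2\in[0,1]$. For $i=1,\dots,N$, the MVR rule and the monotonicity of the variances give $\|\sigma_i(x_{i+1})\|_2^2\ge dv$. Hence some coordinate $z_i=(x_{i+1},l_i)$ has $\sigma_i^2(z_i)\ge v$.

The list $(z_1,\dots,z_{i-1})$ is contained in $Z_i$, so $v_i:=\sigma^2_{(z_1,\dots,z_{i-1})}(z_i)\ge v$ as well. Taking successive Schur complements and using $\log(1+t)\ge t/(1+t)$, we obtain
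$$2\Gamma_N\ge\log\det\big(I+\lambda^{-1}K_{(z_1,\dots,z_N)}\big)=\sum_{i=1}^N\log\Big(1+\frac{v_i}\lambda\Big)\ge\frac{Nv}{1+\lambda}.$$
Thus $\max_x\|\sigma_N(x)\|_2^2\le2(1+\lambda)d\,\Gamma_N/N$. Substituting this into (10) proves Lemma 1. $\blacksquare$

## B KL Uncertainty Sets

**Proof of Lemma 2.** The distribution $\nu$ has a finite mean $\bar m$. To see this, put $L=d\nu/dG_m$ and integrate Young's inequality $L(y)\|y\|_2\le L(y)\log L(y)+e^{\|y\|_2}$ against $G_m$.

For any $u\in\mathbb R^d$, the function $\log(dG_{\bar m}/dG_u)$ is affine, so its $\nu$-average is its value at $\bar m$. Therefore
$$\mathrm{KL}(\nu\|G_u)=\mathrm{KL}(\nu\|G_{\bar m})+\frac{\|\bar m-u\|_2^2}{2\sigma^2},\tag{11}$$
and taking $u=m$ shows that these quantities are finite. In other words, $\sqrt{\mathrm{KL}(\nu\|G_u)}$ is the Euclidean norm of
$$\Big(\sqrt{\mathrm{KL}(\nu\|G_{\bar m})},\ \frac{\bar m-u}{\sqrt2\,\sigma}\Big)\in\mathbb R^{1+d}.$$
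The triangle inequality gives $\sqrt{\mathrm{KL}(\nu\|G_{m'})}\le\sqrt\rho+\eta/\sqrt2=R$. By convexity, $\mathrm{KL}(\nu'\|G_{m'})\le\theta R^2=\rho$. By Pinsker's inequality,
$$\mathrm{TV}(\nu,\nu')=(1-\theta)\,\mathrm{TV}(\nu,G_{m'})\le\frac{R^2-\rho}{\sqrt2\,R}\le\sqrt2\,(R-\sqrt\rho)=\eta.\qquad\blacksquare$$

## C Other Uncertainty Sets

This appendix is not needed for Theorem 1. Throughout, $\|m-m'\|_2\le\sigma\eta$, so that $\mathrm{KL}(G_m\|G_{m'})\le\eta^2/2$.

### C.1 $\chi^2$ Uncertainty Set

**Proof of Proposition 1.** Let $\chi^2(\nu\|G_m)\le\rho$ and $\ell=dG_{m'}/dG_m$. Let $T$ be the kernel of the standard maximal coupling. It keeps a point $y$ with probability $\min\{1,\ell(y)\}$, and otherwise redraws it from the normalization of $(G_{m'}-G_m)_+$. Since $G_mT=G_{m'}$, the distribution $\nu'=\nu T$ satisfies $\chi^2(\nu'\|G_{m'})\le\rho$.

By Cauchy–Schwarz and the inequality $(1-t)_+^2\le2(t-1-\log t)$ for $t>0$,
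$$\mathrm{TV}(\nu,\nu')\le\mathbb E_\nu(1-\ell)_+\le\sqrt{(1+\rho)\,\mathbb E_{G_m}(1-\ell)_+^2}\le\sqrt{2(1+\rho)\,\mathrm{KL}(G_m\|G_{m'})}\le\sqrt{1+\rho}\;\eta.$$
The kernel $T$ depends measurably on $(m,m')$, so applying it at each $x$ turns a transition kernel into a transition kernel. Step (iii) now applies with this construction and with $\eta$ divided by $\sqrt{1+\rho}$. $\blacksquare$

### C.2 Total Variation Distance

**Proof of Proposition 2.** Let $\mathrm{TV}(\nu,G_m)\le\rho$. The triangle and Pinsker inequalities give $\mathrm{TV}(\nu,G_{m'})\le R:=\rho+\eta/2$. With $\theta=\rho/R$, the mixture $\nu'=\theta\nu+(1-\theta)G_{m'}$ satisfies
$$\mathrm{TV}(\nu',G_{m'})\le\theta R=\rho,\qquad\mathrm{TV}(\nu,\nu')\le(1-\theta)R=\eta/2.$$
Step (iii) applies with this choice of $\theta$. $\blacksquare$
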